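# An Explicit Description of Feasible Tensor Train Singular Values up to One Additional Slice per Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krämer showed that the squared singular values which can occur in the tensor train (TT-)format form a polyhedral cone, and described this cone implicitly through coupled honeycombs. He also derived an explicit family of necessary inequalities. We prove that, for arbitrary ranks, this family is sufficient once each inner mode size is raised by one. The tensor can then be built from nonnegative cores, where a core between the ranks $a$ and $b$ has at most $a+b-1$ nonzero entries. For rational squared singular values, such cores are computed exactly in polynomial time. Without raising a mode size $m\ge2$, the family is sufficient for all pairs of ranks at most $(a,b)$ if and only if $\min(a,b)\le m$ or $\max(a,b)\le m^2+m-2$. Finally, the Ky Fan inequalities for $m$, taken in both directions, imply feasibility for $2m$. For no $m\ge2$ can this be lowered to $2m-1$.

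## 1 Introduction

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $A\in\mathbb K^{n_1\times\dots\times n_d}$ be a nonzero tensor. Grouping the first $\mu$ indices into a row index and the others into a column index gives a matrix. Its singular values $\sigma^{(\mu)}$ and its rank $r_\mu$, for $\mu=1,\dots,d-1$, are the *TT-singular values* and *TT-ranks* of $A$. We regard each $\sigma^{(\mu)}$ as an element of $\mathcal D$, the set of weakly decreasing, nonnegative sequences with finitely many nonzero entries. The number of these entries is the *degree* of the sequence.

**Definition 1.1** (TT-feasibility [11]). A list $\sigma\in\mathcal D^{d-1}$ is *feasible for* $n=(n_1,\dots,n_d)$ if it is the list of TT-singular values of a tensor in $\mathbb K^{n_1\times\dots\times n_d}$.

All members of a feasible list have the same Euclidean norm. This is called the *trace property*.

### 1.1 Feasible cones and the quantum marginal problem

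Krämer [11] reduced feasibility to one condition for each pair $(\sigma^{(\mu-1)},\sigma^{(\mu)})$ and its mode size $m=n_\mu$. His main result is that a pair is feasible exactly if a system of $2(m-1)$ coupled honeycombs [10] exists. The squared feasible values therefore form a polyhedral cone, given as a projection of a larger one.

The same condition relates the spectrum of a bipartite quantum state to that of one marginal, as studied by Daftuar and Hayden [5]. It also governs the least rank of a state with two prescribed marginals, as studied by Li, Poon and Wang [13]. Complete lists of inequalities follow from Schubert calculus and invariant theory [5, 16], or from the Horn recursion for quivers of Baldoni, Vergne and Walter [1]. Membership can be decided by linear programming, even in strongly polynomial time [19].

Less is known in closed form. The Ky Fan inequalities suffice if one of the two ranks is at most $m$ ([12], [11, Theorem 5.9]). If both ranks are at most $m$, then diagonal matrices and permutations suffice to build a core [11, Theorem 3.4]. For arbitrary ranks, [11, Corollary 5.5] gives an explicit family of necessary inequalities of Thompson–Freede type [18]. We call them *path inequalities*. They are known to be incomplete, and we are not aware of an earlier converse for unrestricted ranks.

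### 1.2 Overview of results

Our main result is such a converse (Theorem 4.4). For every $m$, and every pair with the trace property,

$$\text{feasible for } m\ \Longrightarrow\ \text{path inequalities for } m\ \Longrightarrow\ \text{diagonally feasible for } m+1 .$$

The first implication is Krämer's and the second is new. Thus one additional slice in a core makes both the honeycombs and the Horn recursion unnecessary, and it allows the core to be sparse and nonnegative. We also prove the following.

- For $m\ge2$, we determine all rank bounds under which the path inequalities describe the cone exactly (Theorem 5.2). In particular, the additional slice cannot be avoided for any $m\geq 2$.
- The Ky Fan inequalities in both directions suffice for arbitrary ranks if the mode size is doubled. This is optimal for every $m\ge2$ (Theorem 5.4, Proposition 5.5).
- For ranks $a,b$, all path inequalities are checked with $O(ab)$ additions and comparisons. For rational squared values, the sparse core is constructed exactly in polynomial time (Section 6).

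### 1.3 Other related results

Cores are constructed heuristically in [11]. The operator scaling algorithm of Franks [6] needs no additional slice, but it is randomized and approximate, with a running time bound polynomial in the inverse error. Coudron and Harrow [4] bound the related communication cost of state conversion by an earth mover's distance. Morelli [14] gives necessary inequalities of arbitrary dimension when a third spectrum is prescribed as well.

Our main theorem can be read as a statement on transport plans with bounded degrees on both sides. An additive loss of one is familiar from spanning trees [7], and from the work of Beaumont et al. [2] on transport with degree bounds on one side.

### 1.4 Organization

Section 2 collects the facts we use from [11]. Section 3 decomposes pairs that satisfy the path inequalities, and Section 4 turns this decomposition into cores. Section 5 treats exact descriptions and the Ky Fan inequalities. Section 6 contains the algorithms.

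## 2 Reduction to pairs and path inequalities

From now on we work with squared singular values. For $x\in\mathcal D$, let $|x|$ be the sum of its entries. A *pair* is an element $z=(x,y)\in\mathcal D\times\mathcal D$ with $|x|=|y|$. We write $c_{\#k}$ for $k$ repetitions of $c$, and we omit trailing zeros.

**Definition 2.1** (Feasibility of pairs). A pair $(x,y)$ of degrees $(a,b)$ is *feasible for* $m$ if there are matrices $N(1),\dots,N(m)\in\mathbb K^{a\times b}$ with

$$\sum_{l=1}^m N(l)N(l)^H=\operatorname{diag}(x_1,\dots,x_a),\qquad \sum_{l=1}^m N(l)^HN(l)=\operatorname{diag}(y_1,\dots,y_b).\tag{2.1}$$

We call $N$ a *core* and the $N(l)$ its *slices*. The pair is *diagonally feasible for* $m$ if each slice can be chosen with at most one nonzero entry in every row and column (cf. [11, Lemma 3.2]). The two sets of pairs are denoted by $\mathcal F_m$ and $\mathcal F_m^{\rm diag}$. Both contain the zero pair.

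For a nonzero list $\sigma$ with the trace property, put $\sigma^{(0)}=\sigma^{(d)}=(\|\sigma^{(1)}\|_2)$ and $r_\mu=\deg\sigma^{(\mu)}$. Let $z_\mu=((\sigma^{(\mu-1)})^2,(\sigma^{(\mu)})^2)$.

**Theorem 2.2** (Decoupling and cone property [11, Section 2, Theorem 4.8, Corollary 5.1]).

1. *The list $\sigma$ is feasible for $n$ if and only if $z_\mu\in\mathcal F_{n_\mu}$ for $\mu=1,\dots,d$. Given cores $N_\mu$ for the pairs $z_\mu$, a tensor with TT-singular values $\sigma$ is*
$$A(i_1,\dots,i_d)=N_1(i_1)\,\Sigma_1^{-1}N_2(i_2)\cdots\Sigma_{d-1}^{-1}N_d(i_d),\tag{2.2}$$
*where $\Sigma_\mu=\operatorname{diag}(\sigma^{(\mu)}_1,\dots,\sigma^{(\mu)}_{r_\mu})$.*
2. *The set $\mathcal F_m$ does not depend on $\mathbb K$. It is closed under entry-wise sums and nonnegative multiples.*

For $\mu=1$ and $\mu=d$, the conditions only say that $r_1\le n_1$ and $r_{d-1}\le n_d$.

A *word* $w$ is an infinite sequence of letters $P$ and $Q$, or equivalently a monotone lattice path. Given $m$ and a pair $(x,y)$, we read $w$ from left to right:

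- a letter $P$ takes the next unused entry of $x$ and the next $m$ unused entries of $y$;
- a letter $Q$ takes the next $m$ unused entries of $x$ and the next unused entry of $y$.

This splits $x$ into subsequences $x^P,x^Q$ and $y$ into subsequences $y^P,y^Q$. Padded with zeros, all four lie in $\mathcal D$.

**Definition 2.3** (Path inequalities). The set $\mathcal P_m$ consists of all pairs with

$$\ell_w(x,y):=|y^P|-|x^P|=|x^Q|-|y^Q|\ \ge\ 0\qquad\text{for every word } w .$$

The definition is symmetric under exchanging $x$ with $y$ and $P$ with $Q$. For degrees $(a,b)$, only the first $\max(a,b)$ letters matter. We may therefore assume that a letter of our choice occurs finitely often.

Suppose that $P$ occurs $k$ times, and let $\lambda_s$ be the number of letters $Q$ before the $s$-th $P$. Every sequence of integers $0\le\lambda_1\le\dots\le\lambda_k$ arises in this way, and

$$x^P_s=x_{s+m\lambda_s}\quad(s\le k),\qquad y^P_j=y_{j+\lambda_{\lceil j/m\rceil}}\quad(j\le mk).\tag{2.3}$$

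The path inequalities hence read

$$\sum_{s=1}^k x_{s+m\lambda_s}\ \le\ \sum_{j=1}^{mk}y_{j+\lambda_{\lceil j/m\rceil}} .\tag{2.4}$$

For $\lambda=0$, these are the *Ky Fan inequalities*.

**Theorem 2.4** (Necessity [11, Corollary 5.5]). *It holds $\mathcal F_m\subset\mathcal P_m$.*

The two index sets in that corollary are the positions of $P$ and of $Q$ in $w$.

## 3 Decomposition of pairs

Halmos and Vaughan [8] prove the marriage theorem by splitting the problem along a tight inequality. This requires that both parts inherit all inequalities. The path inequalities have this property, although they do not characterize feasibility.

**Lemma 3.1** (Inheritance). *If $(x,y)\in\mathcal P_m$ and $\ell_w(x,y)=0$, then $(x^P,y^P)\in\mathcal P_m$ and $(x^Q,y^Q)\in\mathcal P_m$.*

*Proof.* Both are pairs, because $\ell_w(x,y)=0$. By symmetry, it suffices to treat the first one. Let $w$ be given by $\lambda_1\le\dots\le\lambda_k$. We verify (2.4) for $(x^P,y^P)$ and an arbitrary sequence $\lambda'_1\le\dots\le\lambda'_{k'}$.

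Put $i_s=s+m\lambda'_s$, and let $h$ be the number of $s\le k'$ with $i_s\le k$. The sequence

$$\lambda''_s:=\lambda'_s+\lambda_{i_s},\qquad s=1,\dots,h,$$

is weakly increasing. By (2.3), we have $x^P_{i_s}=x_{s+m\lambda''_s}$ for $s\le h$, while $x^P_{i_s}=0$ for $s>h$.

Now let $j\le mh$ and $s=\lceil j/m\rceil$. The index $j'=j+\lambda'_s$ satisfies $j'\le ms+\lambda'_s\le mi_s$. Hence $\lambda_{\lceil j'/m\rceil}\le\lambda_{i_s}$, and since $y$ is weakly decreasing,

$$y^P_{j'}=y_{j'+\lambda_{\lceil j'/m\rceil}}\ \ge\ y_{j+\lambda''_s}.$$

Inequality (2.4) for $(x,y)$ and $\lambda''$ then gives

$$\sum_{s=1}^{k'}x^P_{i_s}=\sum_{s=1}^h x_{s+m\lambda''_s}\le\sum_{j=1}^{mh}y_{j+\lambda''_{\lceil j/m\rceil}}\le\sum_{j=1}^{mk'}y^P_{j+\lambda'_{\lceil j/m\rceil}}.\qquad\square$$

**Definition 3.2** (Flat pairs). For $a,b\ge1$, the *flat pair* is $e_{a,b}=(b_{\#a},\,a_{\#b})$. We call $(a,b)$ *balanced* (for $m$) if $a\le mb$ and $b\le ma$.

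The degrees $(a,b)$ of a nonzero pair in $\mathcal P_m$ are balanced. Indeed, the Ky Fan inequality for $k=a$ gives $|y|\le y_1+\dots+y_{ma}$, so $b\le ma$. The other bound follows by symmetry.

To reach a tight inequality, we subtract a flat pair. A similar subtraction appears in the proof of [11, Theorem 5.9].

**Lemma 3.3** (Decomposition). *Let $z=(x,y)\in\mathcal P_m$ be nonzero with degrees $(a,b)$. Then $z=t\,e_{a,b}+z'$ with $t\ge0$ and $z'\in\mathcal P_m$, where either*

1. *the degrees of $z'$ have a sum smaller than $a+b$, or*
2. *a word splits $z'$ into two nonzero pairs, both of which lie in $\mathcal P_m$.*

*Proof.* Write $e=e_{a,b}$ and $t_0=\min(x_a/b,\,y_b/a)$. Let

$$t=\min\Big(\{t_0\}\cup\{\ell_w(z)/\ell_w(e)\ :\ \ell_w(e)>0\}\Big),\tag{3.1}$$

which is the minimum of a finite set. Then $z'=z-te$ is a pair and satisfies all path inequalities. If $t=t_0$, we are in the first case.

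Otherwise $z'$ has degrees $(a,b)$, and $\ell_w(z')=0<\ell_w(e)$ for some word $w$. Both parts of $z'$ lie in $\mathcal P_m$ by Lemma 3.1. If one of them were zero, so would be the corresponding part of $e$, since $e$ and $z'$ have the same support. This would give $\ell_w(e)=0$. $\square$

## 4 Diagonal feasibility with one additional slice

### 4.1 Thin matrices

We regard the support of a matrix $W\in\mathbb R^{a\times b}$ as a bipartite graph whose vertices are all rows and columns. Its *margins* $\partial W\in\mathbb R^a\times\mathbb R^b$ are its row and column sums.

**Definition 4.1** (Thin matrices). A nonnegative matrix is *thin* (for $m$) if its support is a forest in which every vertex has at most $m+1$ neighbors. A vertex with at most $m$ neighbors is *free*.

If a pair equals $\partial W$ for a thin matrix $W$, then it lies in $\mathcal F^{\rm diag}_{m+1}$. To see this, color the edges of the forest with $m+1$ colors such that edges with a common vertex differ. This can be done greedily, starting from a root in each tree. Then set

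$$N(l)_{ij}=\begin{cases}\sqrt{W_{ij}}&\text{if }(i,j)\text{ is an edge of color } l,\\ 0&\text{otherwise.}\end{cases}\tag{4.1}$$

Each slice has at most one nonzero entry per row and column. Both sums in (2.1) are hence diagonal, and their diagonals are the margins of $W$.

For example, the pair $x=(7.5,\,5)$, $y=(6,\,3.5,\,2,\,1)$ lies in $\mathcal F_2\setminus\mathcal F_2^{\rm diag}$ by [11]. It lies in $\mathcal F_3^{\rm diag}$, as the matrix $\left(\begin{smallmatrix}6&1.5&0&0\\0&2&2&1\end{smallmatrix}\right)$ shows.

### 4.2 Adding a flat pair

A sum of thin matrices need not be thin. We show that a flat pair can nevertheless be added to the margins. In this subsection, $(a,b)$ is balanced, $e=e_{a,b}$ and $\nu=a+b$. Let $Z$ be the space of all $(f,g)\in\mathbb R^a\times\mathbb R^b$ with $\sum f_i=\sum g_j$. Let $u_{ij}\in Z$ be the margins of the matrix with a single entry $1$ at $(i,j)$.

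Given a thin $a\times b$ matrix $W$, we call $(i,j)$ *admissible* in two cases:

- row $i$ and column $j$ lie in the same tree of the support;
- the tree of row $i$ contains a free row, and the tree of column $j$ contains a free column.

**Lemma 4.2** (Admissible directions). *Let $W$ be thin.*

1. *If all entries of $W$ are integer multiples of $\Delta>0$ and $(i,j)$ is admissible, then some thin matrix with entries in $\Delta\mathbb Z$ has margins $\partial W+\Delta u_{ij}$.*
2. *If $v\in Z$ and $\|v\|_1\le1$, then $e+v$ is a nonnegative combination of vectors $u_{ij}$ with admissible $(i,j)$. The coefficients sum to at most $ab+1$.*

*Proof.* 1. If row $i$ and column $j$ lie in different trees, first join the free row and the free column by a new edge of value zero. Now follow the path from row $i$ to column $j$. Add $\Delta$ on each edge that is passed from a row to a column, and subtract $\Delta$ on the others. The new edge is of the first kind, and all old edges carry at least $\Delta$. The result is therefore thin, and only the margins at the two ends change.

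2. Write $(f,g)=e+v$, which is nonnegative. Consider a tree with row set $I$ and column set $J$, and denote the corresponding sums by $f(I)$ and $g(J)$. If the tree has no free row, counting its edges gives $(m+1)|I|=|I|+|J|-1$. So $|J|=m|I|+1$, and

$$g(J)-f(I)\ \ge\ a|J|-b|I|-1=(ma-b)|I|+a-1\ \ge\ 0 .$$

Thus every tree with $f(I)>g(J)$ has a free row. By symmetry, every tree with $g(J)>f(I)$ has a free column.

Within each tree, transport the amount $\min(f(I),g(J))$ from $f$ to $g$. What remains of $f$ lies in trees with a free row, and what remains of $g$ lies in trees with a free column. The two remainders have equal sums, and any transport between them uses admissible positions only. The total amount is $\sum f_i\le ab+1$. $\square$

The next proof combines greedy steering, as in Blackwell's approachability theorem [3], with the halving of step sizes known from network flow algorithms.

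**Proposition 4.3** (Adding a flat pair). *Let $(a,b)$ be balanced, let $W_0\in\mathbb R^{a\times b}$ be thin and let $t\ge0$. Then some thin matrix has margins $z=\partial W_0+t\,e_{a,b}$. If $W_0$ and $t$ are rational, it can be computed in polynomial time.*

*Proof.* Assume $t>0$, and put $L=\nu^3$ and $M=18L^2$. For a thin matrix $W$, write

$$z-\partial W=\frac{R}{ab}\,e+v,\qquad R\in\mathbb R,\quad v\in Z,\quad v\perp e .$$

*A single step.* Suppose that the entries of $W$ lie in $\Delta\mathbb Z$. A step applies Lemma 4.2(1) to an admissible $(i,j)$ which maximizes $\langle u_{ij},v\rangle$. Admissible positions exist by Lemma 4.2(2). The orthogonal projection of $u_{ij}$ onto $e^\perp$ is $u_{ij}-e/(ab)$, and its squared norm is at most $2$. A step hence lowers $R$ by $\Delta$ and subtracts $\Delta(u_{ij}-e/(ab))$ from $v$.

If $v\neq0$, we apply Lemma 4.2(2) to $v/\|v\|_1$ and take the inner product with $v$. For the chosen $(i,j)$, this gives

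$$(ab+1)\langle u_{ij},v\rangle\ \ge\ \|v\|_2^2/\|v\|_1\ \ge\ \|v\|_2/\sqrt\nu .$$

So $\langle u_{ij},v\rangle\ge\|v\|_2/L$, which also holds for $v=0$. The quantity $s=\|v\|_2/\Delta$ therefore satisfies

$$s_{\rm new}^2\ \le\ s^2-2s/L+2 .$$

If $s\ge2L$, then $s^2$ drops by at least $2$. If $s<2L$, then $s_{\rm new}\le3L$. Starting from $s\le6L$, we thus have $s\le3L$ after $M$ or more steps.

*Phases.* Start with $\Delta=abt/(2M)$, and obtain $W$ by rounding the entries of $W_0$ down to multiples of $\Delta$. A forest has fewer than $\nu$ edges, so $s\le 2\nu$ and

$$2M\Delta\le R<(2M+\nu)\Delta,\qquad s\le6L.\tag{4.2}$$

A phase takes steps until $R<(M+1)\Delta$ and then halves $\Delta$. It has at least $M$ and fewer than $M+\nu$ steps. Just before the halving, we have $M\Delta\le R<(M+1)\Delta$ and $s\le3L$. Hence (4.2) holds again at the start of the next phase.

By (4.2), $\|z-\partial W\|_1\le C\Delta$ at the start of each phase, with $C$ polynomial in $\nu$. The thin matrices form a closed set and the iterates are bounded. A subsequence therefore converges to a thin matrix with margins $z$.

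*Exact termination.* For rational data, let $D$ be a common denominator of the entries of $z$. Stop once $\|z-\partial W\|_1<1/D$, which takes polynomially many phases.

A real matrix supported on a given forest can have prescribed margins if and only if, in each tree, the row total minus the column total is zero. Its entry at an edge $(i,j)$ is then the same difference, taken over the subtree that contains row $i$ after this edge is deleted.

Take the forest of $W$. All these differences are signed sums of distinct margins. At $\partial W$, they are zero for the trees and positive for the edges. At $z$, they lie in $\frac1D\mathbb Z$ and differ from those values by less than $1/D$. So at $z$ they are zero for the trees and nonnegative for the edges, and they define the required matrix. $\square$

### 4.3 The main theorem

**Theorem 4.4** (Sufficiency with one additional slice). *For every $m\geq1$,*

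$$\mathcal F_m\ \subset\ \mathcal P_m\ \subset\ \mathcal F^{\rm diag}_{m+1}\ \subset\ \mathcal F_{m+1}.$$

*Each nonzero pair in $\mathcal P_m$ of degrees $(a,b)$ has a nonnegative core with $m+1$ slices and at most $a+b-1$ nonzero entries.*

*Proof.* By Theorem 2.4 and (4.1), it suffices to show that each $z\in\mathcal P_m$ equals $\partial W$ for a thin matrix $W$. We use induction on $a+b$. The zero pair is trivial.

Write $z=te_{a,b}+z'$ as in Lemma 3.3. In the first case, the induction hypothesis gives a thin matrix for $z'$, which we pad with zeros to size $a\times b$. In the second case, it gives thin matrices for the two parts of $z'$. We place them on the disjoint sets of rows and columns determined by the word, which yields a thin $a\times b$ matrix with margins $z'$. Since $(a,b)$ is balanced, Proposition 4.3 completes both cases. $\square$

**Corollary 4.5** (Higher order tensors). *Let $\sigma\ne0$ have the trace property, with $r_1\le n_1$ and $r_{d-1}\le n_d$, and let $z_\mu\in\mathcal P_{n_\mu}$ for $\mu=2,\dots,d-1$. Then $\sigma$ is feasible for*

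$$(n_1,\ n_2+1,\ \dots,\ n_{d-1}+1,\ n_d),$$

*through nonnegative cores $N_\mu$ with at most $r_{\mu-1}+r_\mu-1$ nonzero entries. The hypotheses hold whenever $\sigma\neq0$ is feasible for $n$.*

*Proof.* Use Theorem 4.4 for the inner cores. In the two outer cores, place each singular value in a slice of its own. Then apply (2.2). The last statement follows from Theorems 2.2 and 2.4. $\square$

## 5 Cones of squared feasible values

### 5.1 Exact description by path inequalities

By Lemma 3.3, only flat pairs can force the additional slice. Their feasibility belongs to the classical theory of the Kronecker quiver [9], and the complement used below is its reflection, also known as castling.

**Lemma 5.1** (Feasibility of flat pairs). *Let $(a,b)$ be balanced with*

$$\min(a,b)\le m\qquad\text{or}\qquad\max(a,b)\le m^2+m-2.\tag{5.1}$$

*Then $e_{a,b}\in\mathcal F_m$. On the other hand, $e_{m+1,\,m^2+m-1}\in\mathcal P_m\setminus\mathcal F_m$ for every $m\ge2$.*

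*Proof.* Stack the matrices $N(l)/\sqrt a$ on top of each other. This shows that $e_{a,b}\in\mathcal F_m$ if and only if there is an orthogonal projection $\Pi$ of rank $b$ on $\mathbb K^{ma}$ whose $m$ diagonal $a\times a$ blocks sum to $(b/a)I$. Passing from $\Pi$ to $I-\Pi$ gives

$$e_{a,b}\in\mathcal F_m\iff e_{a,\,ma-b}\in\mathcal F_m\qquad(0<b<ma).\tag{5.2}$$

We prove the first claim by induction on $a+b$, assuming $a\le b$ by symmetry. If $b=ma$, take $\Pi=I$. If $b\le(m-1)a$, then $(a,b)$ is balanced for $m-1$. In this case, Proposition 4.3 for $m-1$, with $W_0=0$, gives $e_{a,b}\in\mathcal F_m^{\rm diag}$.

Otherwise $j=ma-b$ satisfies $0<j<a$. If $a\ge mj+1$, then $a\ge m+1$ and $b\ge m(mj+1)-j\ge m^2+m-1$, which contradicts (5.1). Hence $(j,a)$ is balanced. It also satisfies (5.1), so the induction hypothesis and (5.2) apply.

For the second claim, (5.2) reduces the feasibility of $e_{m+1,m^2+m-1}$ to that of $e_{m+1,1}$. The latter is not in $\mathcal F_m$, since $(m+1,1)$ is not balanced.

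It remains to show that $e_{a,b}\in\mathcal P_m$ for every balanced $(a,b)$. Given a word, let $p=\deg x^P$ and $q=\deg y^Q$. The path inequality reads $pb+qa\le ab$, which is clear if $p=0$ or $q=0$. If the $p$-th $P$ comes after the $q$-th $Q$, then $p+mq\le a$, and so $pb+qa\le(p+mq)b\le ab$. The other order is symmetric. $\square$

**Theorem 5.2** (Range of the exact description). *Let $m\ge2$ and $a,b\ge1$. The sets $\mathcal F_m$ and $\mathcal P_m$ contain the same pairs with $\deg x\le a$ and $\deg y\le b$ if and only if (5.1) holds.*

*Proof.* If (5.1) fails, then $e_{m+1,m^2+m-1}$ or its mirror image respects the degree bounds, and Lemma 5.1 applies.

Now let (5.1) hold. It then holds for all smaller degrees as well. We use induction on the sum of the degrees of $z\in\mathcal P_m$, and decompose $z\neq 0$ as $z=te+z'$ by Lemma 3.3. In the first case, $z'\in\mathcal F_m$ by the induction hypothesis. In the second case, both parts of $z'$ lie in $\mathcal F_m$. The direct sums of their slices, with rows and columns reordered, form a core for $z'$. Finally $e\in\mathcal F_m$ by Lemma 5.1, so $z\in\mathcal F_m$ by Theorem 2.2(2). $\square$

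For example, with mode size $10$ the path inequalities describe the cone exactly for all ranks up to $108$.

### 5.2 Ky Fan inequalities for arbitrary ranks

We now keep only the Ky Fan inequalities. To obtain the optimal mode size, we use the following criterion. In it, $\mathbb C^i$ denotes the span of the first $i$ unit vectors.

**Theorem 5.3** (Franks [6, Theorem 18]). *Let $(x,y)$ be a pair of degrees $(a,b)$, and let $N(1),\dots,N(m)\in\mathbb C^{a\times b}$. Suppose that*

$$\sum_{i=1}^a(x_i-x_{i+1})\dim(U\cap\mathbb C^i)+\sum_{j=1}^b(y_j-y_{j+1})\dim(V\cap\mathbb C^j)\ \le\ |x|\tag{5.3}$$

*for all subspaces $U\subset\mathbb C^a$, $V\subset\mathbb C^b$ with $U\perp N(l)V$ for every $l$. Then there are invertible $G,H$ for which the slices $GN(l)H$ satisfy (2.1) with arbitrarily small error.*

Approximate solutions of (2.1) are bounded, so the hypothesis implies $(x,y)\in\mathcal F_m$ by compactness.

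Let $S_x(k)=x_1+\dots+x_k$, extended to real arguments by linear interpolation.

**Theorem 5.4** (Sufficiency of the Ky Fan inequalities). *Let $(x,y)$ be a pair and let $c\geq1$ be real, with*

$$S_x(k)\le S_y(ck)\quad\text{and}\quad S_y(k)\le S_x(ck)\qquad\text{for all }k\in\mathbb N.\tag{5.4}$$

*Then $(x,y)\in\mathcal F_m$ for every integer $m\ge2c$.*

*Proof.* Normalize $|x|=|y|=1$. We verify (5.3) for a generic core $N$.

*Dimension count* (standard, see [17, 15]). Consider the tuples in $(\mathbb C^{i\times j})^m$ which vanish, as bilinear forms, on some product of subspaces of dimensions $p$ and $q$. They form a variety of dimension at most $p(i-p)+q(j-q)+m(ij-pq)$. Choose $N$ such that its leading $i\times j$ blocks avoid all those varieties whose dimension is less than $mij$.

Let $U,V$ be as in Theorem 5.3, and put $p_i=\dim(U\cap\mathbb C^i)$ and $q_j=\dim(V\cap\mathbb C^j)$. The leading blocks vanish on $\overline{U\cap\mathbb C^i}\times(V\cap\mathbb C^j)$, so

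$$2c\,p_iq_j\ \le\ m\,p_iq_j\ \le\ p_i(i-p_i)+q_j(j-q_j)\qquad(i\le a,\ j\le b).\tag{5.5}$$

*Linearization.* This step adapts a computation from Kac's treatment of the fundamental region [9]. Put $X_i=p_i(i-p_i)/i$ and $Y_j=q_j(j-q_j)/j$. Both $p_i$ and $i-p_i$ increase weakly with $i$, and $st/(s+t)$ is monotone in $s$ and $t$. Hence $X_i$ is nonnegative and weakly increasing, and so is $Y_j$.

With $\alpha=p_i/i$ and $\beta=q_j/j$, inequality (5.5) gives $2c\alpha\beta\le X_i/j+Y_j/i$. Moreover,

$$\alpha+\beta-1\le(\alpha+\beta)(\alpha+\beta-1)=2\alpha\beta-X_i/i-Y_j/j .$$

Together, these yield

$$c\Big(\frac{p_i}i+\frac{q_j}j-1\Big)\ \le\ X_i\Big(\frac1j-\frac ci\Big)+Y_j\Big(\frac1i-\frac cj\Big).\tag{5.6}$$

*Averaging.* The function $\varphi_x(g)=\sum_k\min(x_k,g)$ is strictly increasing from $[0,x_1]$ onto $[0,1]$. Let $g(\tau)$ be its inverse, and for $0\le\tau<1$ let $i(\tau)$ be the number of entries of $x$ that exceed $g(\tau)$. Define $\varphi_y$, $h(\tau)$ and $j(\tau)$ in the same way for $y$. Then $i(\cdot)$ and $j(\cdot)$ are weakly decreasing step functions, and

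$$g(\tau)=\int_0^\tau\frac{ds}{i(s)},\qquad h(\tau)=\int_0^\tau\frac{ds}{j(s)} .$$

We have $\varphi_x(g)=\min_{k\ge0}(gk+1-S_x(k))$, where $k$ may range over the integers or over the reals. For $\eta\geq 0$, (5.4) therefore gives

$$\varphi_x(c\eta)\ \ge\ \min_{k}\big(\eta\,ck+1-S_y(ck)\big)\ \ge\ \varphi_y(\eta).$$

Taking $\eta=h(\tau)$, we obtain $g(\tau)\le c\,h(\tau)$. By symmetry, $h(\tau)\le c\,g(\tau)$.

Now integrate (5.6) along $(i(\tau),j(\tau))$ over $[0,1)$. The function $X_{i(\tau)}$ is a nonnegative combination of indicator functions of intervals $[0,\tau_0)$. Over such an interval, the integral of $1/j-c/i$ is $h(\tau_0)-c\,g(\tau_0)\le0$. The term with $Y_j$ is treated in the same way. Hence

$$\int_0^1\Big(\frac{p_{i(\tau)}}{i(\tau)}+\frac{q_{j(\tau)}}{j(\tau)}\Big)\,d\tau\ \le\ 1 .$$

The function $i(\cdot)$ takes the value $k$ on an interval of length $k(x_k-x_{k+1})$, and likewise for $j(\cdot)$. The integral is therefore the left side of (5.3). $\square$

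**Proposition 5.5** (Optimality). *For every integer $c\ge2$, some pair satisfies (5.4) and does not lie in $\mathcal F_{2c-1}$.*

*Proof.* Let $\kappa=2c^2-1$, $x=(\kappa_{\#2c})$ and $y=(c\kappa,\,c_{\#\kappa})$. Both sums equal $2c\kappa$. The sequence $y$ is weakly decreasing of degree $2c^2$, so $S_y(ck)\ge k\kappa=S_x(k)$ for $k\le2c$. Further, $S_y(1)=S_x(c)$, and $S_x(ck)=|x|$ for $k\ge2$. This proves (5.4).

For $m=2c-1$, $k=1$ and $\lambda_1=1$, inequality (2.4) reads $x_{2c}\le y_2+\dots+y_{2c}$. Here this means $2c^2-1\le2c^2-c$, which is false. $\square$

For $c=2$, this is the pair $x=(7,7,7,7)$, $y=(14,2_{\#7})$, whose least feasible mode size is $4$.

## 6 Algorithms

**Lemma 6.1** (Checking all path inequalities). *Let $(x,y)$ be a pair of degrees $(a,b)$. Set $T(0,0)=0$ and*

$$T(p,q)=\max\{\,T(p-1,q)+x_{p+mq},\ \ T(p,q-1)+y_{q+mp}\,\},$$

*where terms with a negative argument are omitted. Then $\min_w\ell_w(x,y)=|x|-T(a,b)$.*

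*Proof.* We have $\ell_w(x,y)=|x|-(|x^P|+|y^Q|)$. The value $T(p,q)$ is the largest contribution to $|x^P|+|y^Q|$ of an initial segment with $p$ letters $P$ and $q$ letters $Q$. Any $P$ after the $a$-th and any $Q$ after the $b$-th contributes zero. Deleting these letters can only increase the contributions of the others. Appending missing letters does not decrease the sum either. So the maximum over all words is $T(a,b)$. $\square$

A minimizing word is found by backtracking. Since $T$ decreases weakly with $m$, the sets $\mathcal P_m$ are nested. If $m\ge\max(a,b)$, the first letter takes all of $x$ or all of $y$, so the pair lies in $\mathcal P_m$. Bisection thus finds the least $m^*$ with $(x,y)\in\mathcal P_{m^*}$ in $O(ab\log(a+b))$ operations. By Theorem 4.4, the least feasible and the least diagonally feasible mode size both lie in $\{m^*,m^*+1\}$.

**Theorem 6.2** (Exact construction). *For a nonzero rational pair $z\in\mathcal P_m$, a rational thin matrix with margins $z$ can be computed in deterministic polynomial time. Its entries are the squares of the entries of the core (4.1).*

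*Proof.* We follow the proof of Theorem 4.4, and first compute the minimum (3.1) by the discrete Newton method. Start with $t=t_0$. While some word $w$ minimizing $\ell_w(z-te)$ has a negative value, replace $t$ by $\ell_w(z)/\ell_w(e)$. Here $\ell_w(e)>0$, because $\ell_w(z)\ge0$.

Suppose that $w$ is chosen at $t$, and $w'$ at the next value $t'<t$. Then

$$\ell_{w'}(z-te)\ge\ell_w(z-te),\qquad \ell_{w'}(z-t'e)<0=\ell_w(z-t'e).$$

Subtracting gives $\ell_{w'}(e)<\ell_w(e)$. These numbers are integers in $[1,ab]$, so there are at most $ab$ updates. The final $t$ is the minimum (3.1). If $t<t_0$, the word of the last update provides the splitting.

Each call of the recursion lowers or splits the sum of the degrees, so there are at most $a+b-1$ calls on nonzero pairs. Each call multiplies a common denominator by at most $ab$, and no entry exceeds $|x|$. The entries of a thin matrix are signed sums of its margins. All numbers therefore have polynomial length, and each application of Proposition 4.3 takes polynomial time. $\square$

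## 7 Conclusions and outlook

Up to one slice per inner mode, TT-feasibility is described by the explicit inequalities (2.4), and it can be realized by sparse, nonnegative cores. Under the rank condition (5.1), the description is exact. Outside this range, our test can leave two consecutive candidates for the least mode size, and the linear programs of [11, 19] decide between them. We have not tried to optimize the running time in Proposition 4.3. Whether a comparable description exists for general tree formats, where three prescribed spectra meet at a core, is not settled here.
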